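\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\tO}{\widetilde O}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}

\begin{document}

\begin{frontmatter}
\title{Nearly linear time preconditioning for elliptic boundary optimal control with diagonally dominant stiffness matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, the complexity of the saddle point problem of Neumann boundary control, with mixed boundary conditions and observation on the whole domain, is studied. For linear elements on shape regular, quasi-uniform, nonobtuse meshes and a scalar diffusion coefficient, a randomized preconditioner is constructed whose eigenvalue bounds depend only on the space dimension. For $n$ unknowns, it is built and applied in $n$ arithmetic operations times a polylogarithm of $n$ and of the coefficient contrast. This bound does not depend on the regularization parameter, the domain or the control boundary. It follows from a nearly linear time preconditioner for $KD^{-1}K+W$, where $K$ is symmetric diagonally dominant, $W$ is any nonnegative diagonal matrix, and $D$ is diagonal and comparable to the numbers of nonzeros in the rows of $K$. On the same meshes, Dirichlet boundary control with pointwise control constraints is also solved in nearly linear time.
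\end{abstract}
\end{frontmatter}

\section{Introduction}

A central aim of preconditioning in PDE-constrained optimization is to solve the optimality system at about the cost of the state equation, however small the regularization parameter is. For distributed elliptic control, Sch\"oberl and Zulehner \cite{sz} and Pearson and Wathen \cite{pw} reduced the problem to a bounded number of shifted elliptic solves per digit of accuracy. For the state equation itself, Spielman and Teng \cite{st} showed that every symmetric diagonally dominant (SDD) system can be solved in nearly linear time, and Boman, Hendrickson and Vavasis \cite{bhv} carried this over to finite elements. These solvers need no regularity of the domain and allow coefficients of high contrast. Such generality is not automatic for coupled systems. Kyng and Zhang \cite{kz} showed that several slight extensions of the SDD class are as hard as general linear systems.

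In this paper, we ask whether the same generality is possible for the boundary control problem
\begin{equation}\label{obj}
\min_{y,u}\ \frac12\|y-y_d\|^2_{L_2(\Omega)}+\frac\beta2\|u\|^2_{L_2(\Gamma)}
\end{equation}
subject to
\begin{equation}\label{pde}
-\nabla\cdot(a\nabla y)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma^c,\qquad a\,\partial_ny=u\ \text{ on }\Gamma .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a connected polytope whose boundary is split into two nonempty parts $\Gamma$ and $\Gamma^c$. The parameter $\beta$ is positive, and $a$ is a measurable scalar function with $0<a_0\le a\le a_1$.

Several preconditioners are available for $a=1$. The block diagonal methods of Rees, Dollar and Wathen \cite{rdw} and of Pearson, Stoll and Wathen \cite{psw} do not have spectral bounds uniform in both $\beta$ and the mesh size. Wang \cite{wang} permuted the system with mixed boundary conditions and obtained a block triangular preconditioner. Its observed iteration counts are stable under refinement, but grow as $\beta$ decreases and as $\Gamma$ is enlarged. The pure Neumann case is treated in \cite{wzc}. Gon\c{c}alves and Sarkis \cite{gs} obtained parameter-robust multilevel methods on convex polygons by identifying the reduced Hessian with Sobolev norms of negative order. For related problems, Mardal, Nielsen and Nordaas \cite{mnn} and Sogn and Zulehner \cite{soz} obtained robustness with $H^2$-conforming discretizations. These robust methods rest on elliptic regularity, with constants that depend on the geometry and the coefficient.

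We use the discrete maximum principle instead of regularity, and prove three results. The algorithms are randomized, and operations are counted in exact arithmetic.
\begin{itemize}
\item Let $K$ be a nonsingular SDD matrix with $m$ nonzeros. Let $D$ be a positive diagonal matrix proportional, up to a constant factor, to the numbers of nonzeros in the rows of $K$. For \emph{every} diagonal $W\succeq0$, the inverse of $KD^{-1}K+W$ is approximated within a factor $2$ in $m\log^{O(1)}(m\operatorname{cond}K)$ operations (Theorem \ref{main}). This includes $K^2+W$ on arbitrarily weighted graphs of bounded degree.
\item On shape regular, quasi-uniform, nonobtuse meshes, the linear finite element system for \eqref{obj}--\eqref{pde} is solved to relative accuracy $\varepsilon$ in $n\log^{O(1)}(na_1/a_0)\log(1/\varepsilon)$ operations. The constants do not depend on $\beta$, $\Omega$ or $\Gamma$ (Theorem \ref{neumann}).
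\item On the same meshes, Dirichlet boundary control with separable convex control costs, such as bounds and sparsity terms, is solved in $n\log^{O(1)}(na_1/(a_0\varepsilon))$ operations (Theorem \ref{dirichlet}).
\end{itemize}
The powers of the logarithms are large, so these are complexity results. We report no numerical experiments.

The paper is arranged as follows. Section 2 gives the discrete problem, earlier work and the tools that we use. Section 3 constructs and analyzes the preconditioner. Section 4 derives the complexity bounds for the two control problems and discusses the hypotheses. Section 5 concludes.

\section{Background}

For symmetric matrices, $A\approx_cB$ means $c^{-1}B\preceq A\preceq cB$. Norms without a subscript are Euclidean or spectral. A matrix \emph{has cost} $x$ if it is stored as a procedure that multiplies a vector by it, or by its transpose, in $x$ operations.

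The integer $\ell$ exceeds a sufficiently large constant and will be proportional to the logarithm of the data. We write $\tO(x)$ for $x\ell^{O(1)}$. An event has \emph{high probability} if it fails with probability at most $e^{-c\ell^2}$ for a constant $c>0$. Thus $e^{O(\ell)}$ such events hold simultaneously with high probability. All constructions below are claimed to succeed in this sense.

\subsection{Discretization}

Take a conforming, shape regular, quasi-uniform simplicial mesh of size $h$ that resolves $\Gamma$ and has no obtuse (dihedral) angles. Constants in finite element statements depend only on $d$ and on the shape regularity and quasi-uniformity constants. The state and the adjoint are continuous and piecewise linear and vanish on $\Gamma^c$, with nodal basis $\varphi_1,\dots,\varphi_n$. The control is continuous and piecewise linear on $\Gamma$. The optimality system is
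\begin{equation}\label{kkt}
\begin{pmatrix}M&0&K\\0&\beta M_\Gamma&-N_\Gamma^\top\\K&-N_\Gamma&0\end{pmatrix}
\begin{pmatrix}\mathbf y\\\mathbf u\\\mathbf p\end{pmatrix}
=\begin{pmatrix}\mathbf b\\0\\\mathbf f\end{pmatrix},
\end{equation}
where $M$ and $M_\Gamma$ are the mass matrices, $K$ is the stiffness matrix, $N_\Gamma$ represents the $L_2(\Gamma)$ pairing, $b_i=\int_\Omega y_d\varphi_i$ and $f_i=\int_\Omega f\varphi_i$. Its Schur complement is
\[
S=KM^{-1}K+\beta^{-1}M_\gamma,\qquad M_\gamma=N_\Gamma M_\Gamma^{-1}N_\Gamma^\top .
\]
The control space contains the traces of the states, so $(M_\gamma)_{ij}=\int_\Gamma\varphi_i\varphi_j$.

Put $D=\diag(\int_\Omega\varphi_i)$ and $D_\gamma=\diag(\int_\Gamma\varphi_i)$. The element mass matrices give $M\preceq D\preceq(d+2)M$ and $M_\gamma\preceq D_\gamma\preceq(d+1)M_\gamma$. Hence, with $W=\beta^{-1}D_\gamma$,
\begin{equation}\label{lump}
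\tfrac1{d+1}S_0\preceq S\preceq(d+2)S_0,\qquad S_0=KD^{-1}K+W .
\end{equation}

By the angle condition, $K$ has nonpositive off-diagonal entries and nonnegative row sums, so it is SDD. Along a mesh edge, $|y_i-y_j|^2\le Ch^{2-d}\mathbf y^\top K\mathbf y/a_0$, and every node is joined to $\Gamma^c$ by at most $n$ edges. Also $\|K\|\le Ca_1h^{d-2}$. Therefore
\begin{equation}\label{cond}
\operatorname{cond}K\le Cn^3a_1/a_0 .
\end{equation}

\subsection{Previous work}

Wang \cite{wang} exchanges the first and last block rows of \eqref{kkt} and uses
\begin{equation}\label{tri}
\mathcal A=\begin{pmatrix}K&-N_\Gamma&0\\0&\beta M_\Gamma&-N_\Gamma^\top\\M&0&K\end{pmatrix},\qquad
\mathcal P=\begin{pmatrix}K&-N_\Gamma&0\\0&\beta M_\Gamma&-N_\Gamma^\top\\0&0&\widehat S\end{pmatrix}.
\end{equation}
The Schur complement of $\mathcal A$ is $K+\beta^{-1}MK^{-1}M_\gamma=MK^{-1}S$. With the choice $\widehat S=K$ made there, and for $d=2$ and $a=1$, the eigenvalues other than $1$ lie in $[1+ch^3/\beta,\,1+C/(\beta h)]$.

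We shall use the following known results, for matrices and graphs of size $e^{O(\ell)}$.
\begin{itemize}
\item[(F1)] For a nonsingular SDD matrix $A$ with $m$ nonzeros, a symmetric $Z\approx_2A^{-1}$ of cost $\tO(m)$ can be built in $\tO(m)$ operations \cite{st}, \cite[Theorem 3.1]{ks}.
\item[(F2)] Let $A$ and $Z$ be positive definite, and let the spectrum of $ZA$ lie in a known interval $[t,\kappa t]$. Then $O(\sqrt\kappa\log(2/\delta))$ Chebyshev steps, each using $A$ and $Z$ once, define a symmetric $Z'\approx_{1+\delta}A^{-1}$; see \cite{st}.
\item[(F3)] The squared norms of all rows, or all columns, of a matrix can be estimated within ten percent from $O(\ell^2)$ products with random sign vectors \cite{ach,ss}.
\item[(F4)] In a connected weighted graph with $m$ edges, a spanning tree with probability proportional to the product of its weights can be sampled within total variation distance $\delta$ in $O(m\log m\log(m/\delta))$ operations \cite[Theorem 2]{alovv}. We take $\delta=e^{-\ell^2}$ and may then treat the sample as exact.
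\item[(F5)] Let a martingale of $d_1\times d_2$ matrices have increments $Y_j$ with $\|Y_j\|\le r$. Suppose that $\sum_j\mathbb E_{j-1}Y_jY_j^\top$ and $\sum_j\mathbb E_{j-1}Y_j^\top Y_j$ have norm at most $\sigma^2$. Then it ever moves a distance $t$ from its initial value with probability at most $(d_1+d_2)\exp\bigl(-\tfrac{t^2/2}{\sigma^2+rt/3}\bigr)$ \cite{tropp}.
\end{itemize}

Every matrix to which we apply (F1) has norm $e^{O(\ell^2)}$, as does its inverse. We combine (F1) with (F2) for $\delta=e^{-\ell^3}$. Each solve is then a fixed symmetric linear map within $e^{-\ell^3/2}$ of the inverse. Computed quantities enter only through inequalities with far more slack than this, so we write exact inverses.

Several ideas also come from earlier work. The shift in Section 3.1 is the matching shift of \cite{pw}. Adding absorbing vertices to relieve the congestion of random walks appears in Axiotis, M\k{a}dry and Vladu \cite{amv}. Li and Schild \cite{ls} compress a graph by conditioning on a random spanning tree and analyze this with a matrix martingale. Section \ref{sec:compress} follows their plan, but preserves hitting probabilities in a Euclidean operator norm, whereas they preserve energies. Revealing the tree through noisy observations is an instance of stochastic localization \cite{ce}. Uniform row sampling is used as in \cite{clm}, and recursive preconditioning as in \cite{st} and, under constraints, \cite{cpw}.

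\subsection{Networks}

A \emph{network} is a finite multigraph on a vertex set $V$, with conductances $w_e>0$ and a set $T\subset V$ of \emph{terminals} that meets every component. It is \emph{admissible} if it has at most $e^\ell$ vertices and edges and $e^{-\ell}\le w_e\le e^\ell$.

For an oriented edge $e=(v,v')$ and $p\in\mathbb R^V$, put $\nabla_ep=p(v)-p(v')$ and $\overline p_e=(p(v)+p(v'))/2$. Let $B$ have rows $b_e^\top=\sqrt{w_e}(\one_v-\one_{v'})^\top$, and let $L=B^\top B$. The Green matrix $G$ is the inverse of the nonterminal block of $L$, extended by zero. The \emph{hitting matrix} $H\in\mathbb R^{V\times T}$ maps $g$ to the vector $y$ with $y=g$ on $T$ and $Ly=0$ off $T$. The entry $H(v,u)$ is the probability that the weighted random walk from $v$ first meets $T$ at $u$. The submatrix with rows in $X$ is denoted by $H_X$.

Let $\cF$ be the random spanning tree of the graph in which all terminals are identified. In the network itself, $\cF$ is a forest that joins each vertex to exactly one terminal. By Kirchhoff's theorem and Wilson's algorithm \cite[Chapter 4]{lp},
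\begin{equation}\label{forest}
\Pr(e\in\cF)=b_e^\top Gb_e,\qquad \Pr(\cF\text{ joins $v$ to $u$})=H(v,u).
\end{equation}
Conditioning on $e\in\cF$ contracts $e$, and conditioning on $e\notin\cF$ deletes it.

\section{Preconditioning}

In this section, the approximation of the Schur complement is first reduced to a least squares problem for a hitting matrix. A multilevel preconditioner for that problem is then constructed and analyzed.

\subsection{Block triangular preconditioner}

We keep the form \eqref{tri} and choose
\begin{equation}\label{choice}
\widehat S^{-1}=ZKM^{-1},\qquad Z\approx_2S_0^{-1}.
\end{equation}
The construction of $Z$ is algebraic. For the rest of Section 3, $K\ne0$ is any SDD matrix, $D$ is any positive diagonal matrix, $W\succeq0$ is diagonal, and $S_0=KD^{-1}K+W$. Let $\nu_i$ be one plus the number of nonzero off-diagonal entries in row $i$ of $K$, and put
\begin{equation}\label{par}
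m=\sum_i\nu_i,\qquad \chi=\frac{\max_iD_{ii}/\nu_i}{\min_iD_{ii}/\nu_i}.
\end{equation}
We assume that a number $U\ge2$ is given with
\begin{equation}\label{U}
\|K\|^2\le U^2\|D\|\,\lambda_{\min}(S_0).
\end{equation}
If $K$ is nonsingular, any $U\ge\max(2,\operatorname{cond}K)$ will do, whatever $W$ is. Set $\ell=\lceil C\log(m\chi U)\rceil$ with a large constant $C$.

\paragraph{Normalization}
Multiplying $S_0$ by a scalar, we may assume $\min_iD_{ii}/\nu_i=1$ and $\max_iK_{ii}=1/2$. Then $1/2\le\|K\|\le1$, and $S_0\succeq\sigma^2I$ with $\sigma=1/(2U\sqrt{\chi m})$. We make four changes.

(a) Replace $D$ by $\diag(\nu_i)$. This increases $S_0$, by a factor of at most $\chi$.

(b) Put $\Sigma=\max(I,W^{1/2})$, $W'=\min(W,I)$ and $S_0'=KD^{-1}K+W'$. For $p'=\Sigma p$ we have
\[
p'^\top W'p'=p^\top Wp,\qquad \|D^{-1/2}K(p'-p)\|^2\le\|p'-p\|^2\le p^\top Wp .
\]
Hence $S_0\approx_3\Sigma S_0'\Sigma$, and it suffices to treat $S_0'$. Since $\|p'\|^2\le\|p\|^2+p^\top Wp$, we also get $S_0'\succeq\sigma^2I/6$. Adding $\sigma^2I$ to $W'$ therefore costs a factor $7$. We may thus assume $\sigma^2I\preceq W\preceq2I$.

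(c) Increase the modulus of each nonzero off-diagonal entry of $K$ by $\sigma/(2m)$, and add the same amount to the diagonal entry of its row. The perturbation has norm at most $\sigma$, so $S_0$ changes by a factor of at most $3$.

(d) Write $K=K_0-K_-+K_+$, where $K_0$ is diagonal and $-K_-$, $K_+$ are the negative and positive off-diagonal parts. Following Gremban \cite{gre}, pass to
$\left(\begin{smallmatrix}K_0-K_-&-K_+\\-K_+&K_0-K_-\end{smallmatrix}\right)$
and repeat $D$ and $W$ twice. The new $S_0$ maps $(p,-p)$ to $(S_0p,-S_0p)$. Compressing an approximation of its inverse to this subspace gives an equally good approximation of $S_0^{-1}$. We may thus assume that the off-diagonal entries of $K$ are nonpositive.

\paragraph{Reduction to a network}
Put $R=(DW)^{1/2}$, $\widehat K=K+R$ and $S_1=\widehat KD^{-1}\widehat K+W$. Since $W=RD^{-1}R$, the triangle inequality gives $S_1\approx_3S_0$. The matching strategy keeps only the first term of $S_1$, and we keep both. Define
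\[
R_1=\diag(\widehat K\one)\succeq R,\qquad Q=\widehat K^{-1}R_1,\qquad E=R_1^2W^{-1}\succeq D\succeq I .
\]
Then $S_1=\widehat K(D^{-1}+QE^{-1}Q^\top)\widehat K$, and the Woodbury formula gives
\begin{equation}\label{wood}
S_1^{-1}=\widehat K^{-1}\bigl[D-DQ(E+Q^\top DQ)^{-1}Q^\top D\bigr]\widehat K^{-1}.
\end{equation}

Join $i$ and $j$ by an edge of conductance $-K_{ij}$ whenever this is positive. Attach to each $i$ its own terminal by an edge of conductance $(R_1)_{ii}$. Vertex $i$ then has degree $\nu_i$, and $Q$ consists of the nonterminal rows of $H$. If $\Delta$ is the diagonal matrix of the unweighted degrees, then $H^\top\Delta H=Q^\top DQ+I$, so
\begin{equation}\label{deg}
E+Q^\top DQ\approx_2E+H^\top\Delta H .
\end{equation}

\paragraph{Reduction to degree three}
Consider any network without loops or isolated vertices that has at most $e^{\ell/8}$ edges and conductances in $[e^{-\ell/8},e^{\ell/8}]$. The network above is of this kind. Replace each vertex of degree $\nu$ by a path on $\nu$ vertices with conductances $e^\ell$, and give each of them one of the old edges. For a terminal, the first vertex of the path becomes the terminal.

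Let $e$ be a new edge. After removing $e$, the old edges form a cut between its ends, even when the terminals are identified. Their total conductance is at most $e^{\ell/4}$, so \eqref{forest} gives $\Pr(e\notin\cF)\le e^{-3\ell/4}$. Hence all new edges belong to $\cF$ except with probability $2e^{-5\ell/8}$. Conditioning on this event restores the old network. By \eqref{forest}, the new hitting matrix $H'$ is entrywise within $2e^{-5\ell/8}$ of the matrix that repeats row $v$ of $H$ exactly $\Delta_{vv}$ times. The difference has norm at most $4e^{-\ell/2}$. This proves the following.

\begin{proposition}\label{split}
For a network of the above kind, one can build in linear time an admissible network of degree at most $3$ with the same terminals, such that $E+H'^\top H'\approx_2E+H^\top\Delta H$ for every diagonal $E\succeq I$.
\end{proposition}

\subsection{Analysis of the preconditioner}

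It remains to precondition $E+H^\top H$ for an admissible network of degree at most $3$. Sampling the rows of $H$ gives a natural sequence of coarser problems. The difficulty is that applying $k$ rows of $H$ still seems to need a solve on the whole network. We show that, after adding at most $2k$ suitable rows, $\tO(k)$ operations suffice.

\subsubsection{Spreading the absorbed mass}

Let the network be admissible and of degree at most $3$. Let $\mu\ge0$ be a vector on $V$ with total mass $|\mu|$, and let $\theta\ge1$ and $|\mu|\le e^{2\ell}$. For $T'\supset T$ and $x\notin T'$, put
\[
\alpha_{T'}(x)=\sum_v\mu(v)\Pr\nolimits_v(\text{the walk visits $x$ before $T'$})=\frac{(G'\mu)(x)}{G'(x,x)},
\]
where $G'$ is the Green matrix for the terminal set $T'$. This quantity does not increase when $T'$ grows. Since $G'(x,x)=\|BG'\one_x\|^2$, all its values can be estimated in $\tO(|V|)$ operations by (F3).

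Start from $T_0=T$ and $Y_{-1}=V$. For $r=0,\dots,\ell$, let $Y_r$ consist of the vertices of $Y_{r-1}\setminus T_r$ at which the estimate of $\alpha_{T_r}$ exceeds $3\theta/4$. Form $T_{r+1}$ by adding to $T_r$ each vertex of $Y_r$ independently with probability $p_r=e^{r-\ell}$.

By monotonicity and induction, $Y_r$ contains every $x\notin T_r$ with $\alpha_{T_r}(x)>\theta$. Moreover $\alpha_{T_r}\ge\theta/2$ on $Y_r$. As $p_\ell=1$, the final set $T'=T_{\ell+1}$ satisfies $\alpha_{T'}\le\theta$ everywhere off $T'$. A walk absorbed at $u\in T'$ either starts at $u$ or first visits a neighbor of $u$ outside $T'$. Hence the mass absorbed at $u$ is at most $\mu(u)+3\theta$.

To bound $|T'\setminus T|$, fix $T_r$, $Y_r$ and a trajectory stopped at $T_r$. List the distinct vertices of $Y_r$ on the trajectory in order of first visit. The number of them that precede the first selected one has mean at most $1/p_r$. Averaging over trajectories started from $\mu$ gives
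\[
\frac\theta2\,\mathbb E|Y_{r+1}|\le\mathbb E\sum_{x\in Y_r\setminus T_{r+1}}\alpha_{T_{r+1}}(x)\le\frac{|\mu|}{p_r}.
\]
Also $\frac\theta2|Y_0|\le|V||\mu|\le|\mu|/p_0$. Each round thus adds at most $2e|\mu|/\theta$ vertices on average, and all rounds together add at most $6\ell|\mu|/\theta$. Markov's inequality and $\ell^2$ independent attempts give the next result.

\begin{proposition}\label{shield}
In the above setting, one can find in $\tO(|V|)$ operations a set $X\subset V\setminus T$ with $|X|\le12\ell|\mu|/\theta$ such that walks started from $\mu$ and stopped on $T\cup X$ deposit mass at most $\mu(u)+3\theta$ at each $u\in T\cup X$.
\end{proposition}

\subsubsection{Weighted estimates}

Now take any network with at least one edge. Let $v_1,\dots,v_k$ be vertices, not necessarily distinct, and let $s\in[0,1]^k$. Let $J$ have rows $s_i\one_{v_i}^\top$, and put $\mu=J^\top s$. Then $c=H^\top\mu$ is the absorbed mass. Define
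\[
\tau_0=\Bigl(\sum_ew_e\Bigr)^{-1},\qquad \tau=\tau_0\one+G\mu,\qquad \Lambda=\max\{1,\log(\max\tau/\tau_0)\},
\]
and, with $\Theta=\diag(\overline\tau_e^{1/2})$,
\begin{equation}\label{mats}
\Phi=JGB^\top\Theta^{-1},\qquad \Pi=\Theta BGB^\top\Theta^{-1},\qquad \Psi=\Theta BH .
\end{equation}

We first bound $\Phi$ and $\Pi$. For a vector $x$ on the edges, let $p=GB^\top\Theta^{-1}x$, and put
\begin{gather*}
I_1^2=\sum_ew_e\overline\tau_e(\nabla_ep)^2=\|\Pi x\|^2,\qquad I_2^2=\sum_v\mu(v)p(v)^2=\|\Phi x\|^2,\\
I_3^2=\sum_ew_e\overline p_e^{\,2}(\nabla_e\tau)^2/\overline\tau_e .
\end{gather*}
Note that $p=0$ on $T$ and $L\tau=\mu$ off $T$. Test the equation for $p$ with the pointwise product $\tau p$. Using $\nabla(\tau p)=\overline\tau\nabla p+\overline p\nabla\tau$ and $2\overline p\nabla p=\nabla(p^2)$, we obtain
\begin{equation}\label{energy}
I_1^2+\tfrac12I_2^2=\sum_e\sqrt{w_e/\overline\tau_e}\;x_e\nabla_e(\tau p)\le\|x\|(I_1+I_3).
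\end{equation}

Next let $\lambda=\log(\tau/\tau_0)\in[0,\Lambda]$, and test $L\tau=\mu$ with $\lambda p^2$. The logarithmic mean is at most the arithmetic mean, so $\nabla\tau\,\nabla\lambda\ge(\nabla\tau)^2/\overline\tau$. Also $\overline{p^2}\ge\overline p^{\,2}$. Therefore
\[
\Lambda I_2^2\ge\sum_ew_e\nabla_e\tau\,\bigl(\overline{p^2}_e\nabla_e\lambda+2\overline\lambda_e\overline p_e\nabla_ep\bigr)\ge I_3^2-2\Lambda I_1I_3 .
\]
It follows that $I_3\le2\Lambda I_1+\sqrt\Lambda\,I_2$. Substitution in \eqref{energy} gives $(I_1^2+I_2^2/2)^{1/2}\le(3+\sqrt2)\Lambda\|x\|$.

To bound $\Psi$, let $y=Hg$. At a nonterminal $v$ we have $(L(y^2))(v)=-\sum_{e\ni v}w_e(\nabla_ey)^2$. Moreover $GL(y^2)=y^2-H(g^2)$. Hence
\[
\sum_ew_e\overline{(G\mu)}_e(\nabla_ey)^2=-\tfrac12\mu^\top GL(y^2)\le\tfrac12\sum_uc(u)g(u)^2 .
\]
The energy of $y$ is at most that of the zero extension of $g$, which is at most $2\sum_uL_{uu}g(u)^2$. Thus
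\[
\|\Psi g\|^2\le\sum_u\bigl(c(u)/2+2\tau_0L_{uu}\bigr)g(u)^2 .
\]
Finally, $\tau_0L_{uu}\le1$, $\sum_u\tau_0L_{uu}\le2$ and $\sum_uc(u)\le k$. We summarize these estimates.

\begin{proposition}\label{weighted}
The matrices \eqref{mats} satisfy $\|\Phi\|\le7\Lambda$, $\|\Pi\|\le7\Lambda$, $\|\Psi\|^2\le2+\frac12\max c$ and $\|\Psi\|_F^2\le k/2+4$.
\end{proposition}

\subsubsection{Compression of the network}\label{sec:compress}

Keep this notation. Suppose that the network is admissible and $c\le1$, and let $e^{-\ell}\le\varepsilon\le1$. We shall shrink the network while changing $JH$ by at most $\varepsilon$. Set
\[
\eta=\ell^{-5},\qquad N=\ell^{12},\qquad \rho=\varepsilon\ell^{-14},\qquad m_*=\ell^5k\rho^{-2}.
\]
Write $\phi_e$ for column $e$ of $\Phi$ and $\psi_e^\top$ for row $e$ of $\Psi$. Let $\phi_e^+$ be $\phi_e$ with the entry $s^\top\phi_e$ appended. The \emph{score} of $e$ is $\|\phi_e^+\|^2+\|\psi_e\|^2$.

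Draw the forest $\cF$ once, by (F4). For each edge $e$ draw $N$ \emph{answers} $\xi\in\{\eta,-\eta\}$, all independent given $\cF$, with
\[
\Pr(\xi=\pm\eta\mid\cF)=\tfrac12\bigl(1\pm\eta\,\one_{e\in\cF}\bigr).
\]
To \emph{probe} $e$ is to read its next answer $\xi$ and multiply $w_e$ by $1+\xi$. As long as the current network has $m'>m_*$ edges, perform the following \emph{phase}.
\begin{enumerate}
\item Estimate the scores in the current network by (F3). Let $\cE$ consist of the $\lceil m'/2\rceil$ edges with the smallest estimates.
\item Probe $q=\lceil|\cE|/2\rceil$ edges of $\cE$, chosen one after another uniformly without replacement.
\item For every edge that has now been probed $N$ times, check whether it is in $\cF$. Contract it if it is, and delete it otherwise.
\end{enumerate}
The vertices $v_i$ follow the contractions. No two terminals are ever merged.

The \emph{history} consists of the answers and memberships read so far, together with the auxiliary random choices. An answer $\xi$ has likelihood proportional to $1+\xi\one_{e\in\cF}$. By Bayes' rule and induction,
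\begin{equation}\label{post}
\begin{gathered}
\text{given the history, the remaining part of $\cF$ is distributed}\\
\text{as the random forest of the current network.}
\end{gathered}
\end{equation}

\paragraph{Number of phases and size of the weights}
The number of unread answers is at most $Nm'$, and a phase reads at least $m'/4$ of them. There are therefore at most $4N\log(Ne^\ell)+1=O(\ell^{13})$ phases. If any phase takes place, then $m_*<e^\ell$ and so $\rho\ge e^{-\ell/2}$.

Whether or not $e\in\cF$, we have $\mathbb E[(1+\xi)^{\pm1}\mid\cF]\le(1-\eta^2)^{-1}$. Also $(1-\eta^2)^{-N}\le e^{2\ell^2}$. By Markov's inequality, all conductances stay in $[e^{-4\ell^2},e^{4\ell^2}]$ with high probability. The entries of $G$ are at most $\sum_e1/w_e$, so in this range $\Lambda=O(\ell^2)$.

\paragraph{The effect of step 2}
Fix a history up to the start of a phase for which the conductances are in this range and $c\le2$. By Proposition \ref{weighted}, the scores sum to at most $2k(7\Lambda)^2+k/2+4=O(\ell^4k)$. Every edge of $\cE$ therefore has score $O(\ell^4k/m_*)$, which is at most $\rho^2$.

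During step 2, keep $B$ and $\Theta$ at their initial values and let $G$ and $H$ in \eqref{mats} be the current ones. Let $\Xi$ be the diagonal matrix of the answers read so far in this phase, so that $\|\Xi\|\le\eta$. With the subscript $0$ marking initial values, the resolvent identity gives
\[
\Pi=\Pi_0-\Pi_0\Xi\Pi,\qquad \Phi=\Phi_0-\Phi\Xi\Pi_0,\qquad \Psi=\Psi_0-\Pi_0\Xi\Psi .
\]
Since $7\Lambda\eta\le1/2$, all three matrices have norm at most $14\Lambda$ throughout the step.

Suppose that the edge $f$ is probed next, and put $\pi=b_f^\top Gb_f\in[0,1]$. Its conductance has not yet changed in this phase. By \eqref{forest} and \eqref{post}, the answer is $\pm\eta$ with conditional probability $(1\pm\eta\pi)/2$. The Sherman--Morrison formula gives the updates
\[
G\leftarrow G-\gamma\,Gb_fb_f^\top G,\qquad H\leftarrow H-\gamma\,Gb_fb_f^\top H,\qquad \gamma=\frac{\xi}{1+\xi\pi}.
\]
Here $|\gamma|\le2\eta$, and the conditional mean of $\gamma$ is exactly zero. The quantities
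\[
\phi_e^+,\qquad \psi_e^\top,\qquad JH,\qquad c(u)\qquad(e\in\cE,\ u\in T)
\]
are therefore martingales. Their increments are $-\gamma\,x_fz_f^\top$, where $(x_f,z_f)$ is, respectively,
\[
(\phi_f^+,\Pi_{fe}),\qquad(\Pi_{ef},\psi_f),\qquad(\phi_f,\psi_f),\qquad(s^\top\phi_f,\Psi_{fu}).
\]

Stop all of them as soon as $\|\phi_e^+\|>2\rho$ or $\|\psi_e\|>2\rho$ for some $e\in\cE$. Before that time, in each of the four cases,
\[
\Bigl\|\sum_{f\in\cE}\|z_f\|^2x_fx_f^\top\Bigr\|\le(28\Lambda\rho)^2,\qquad
\Bigl\|\sum_{f\in\cE}\|x_f\|^2z_fz_f^\top\Bigr\|\le(28\Lambda\rho)^2 .
\]
Indeed, in the third case these norms are at most $4\rho^2\|\Phi\|^2$ and $4\rho^2\|\Psi\|^2$. In the other cases, one factor has norm at most $2\rho$, and the other is a scalar that runs through part of a row or column of $\Pi$ or $\Psi$.

Each of the $q$ probed edges is uniform among at least $q$ edges. Hence (F5) applies with $r=\sigma=56\eta\Lambda\rho\le\rho/\ell^2$. With high probability, none of the stopped martingales moves by $\rho$. Since $\|\phi_e^+\|$ and $\|\psi_e\|$ start at most $\rho$ on $\cE$, the stopping rule is then never triggered. Thus step 2 changes $JH$ and each $c(u)$ by at most $\rho$.

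\paragraph{The effect of step 3}
For the analysis, guess that $e\in\cF$ if the fraction of positive signs among its $N$ answers exceeds $1/2+\eta/4$. By Hoeffding's inequality, some guess is wrong with probability at most $e^{\ell-\ell^2/8}$.

Let $\delta$ be the conditional probability, given the history before step 3, that a guess is wrong for one of the edges about to be removed. Then $\mathbb E\delta\le e^{\ell-\ell^2/8}$. With high probability, $\delta\le e^{-\ell^2/16}$ and all guesses are right. In that case, step 3 conditions $\cF$ on an event of probability $1-\delta$. By \eqref{forest}, each entry of $H$ changes by at most $\delta$. So $JH$ and each $c(u)$ change by at most $e^\ell\delta\le\rho$.

\paragraph{The total error}
Over all phases, the changes add up to $O(\ell^{13}\rho)\le\varepsilon/2$. In particular, the condition $c\le2$ persists, which closes the induction over the phases. The final network has at most $m_*$ edges. The rows of its hitting matrix at $v_1,\dots,v_k$ involve at most $2m_*+k$ terminals and are applied by one solve. We have proved the following.

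\begin{proposition}\label{compress}
In an admissible network, let $0\le\mu\le1$ be supported on a set $X$ of $k$ vertices, with $H^\top\mu\le1$ entrywise. Let $e^{-\ell}\le\varepsilon\le1$. In $\tO(1)$ times the size of the network, one can build $\widetilde H\in\mathbb R^{X\times T}$ of cost $\tO(k\varepsilon^{-2})$, with $\tO(k\varepsilon^{-2})$ nonzero columns, such that
\[
\|\diag(\mu|_X)^{1/2}(\widetilde H-H_X)\|\le\varepsilon .
\]
\end{proposition}

\subsubsection{Approximation of an arbitrary set of rows}

Return to an admissible network of degree at most $3$. Let $X_0$ be any set of $k\ge1$ nonterminals, and put $\mu_0=\one_{X_0}$ and $\theta_i=48\ell\,2^i$.

Given $\mu_i$, apply Proposition \ref{shield} with threshold $\theta_i$ and the original terminal set $T$. Call the resulting set $X_{i+1}$. Let $H_i$ consist of the rows $X_i$ of the hitting matrix for $T\cup X_{i+1}$, and let $c_i=H_i^\top\mu_i$. Using one solve, choose $\mu_{i+1}$ supported on $X_{i+1}$ with
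\[
\max\{1,c_i(u)\}\le\mu_{i+1}(u)\le c_i(u)+2\qquad(u\in X_{i+1}).
\]

We have $|X_{i+1}|\le2^{-i-2}|\mu_i|$ and $|\mu_{i+1}|\le(1+2^{-i-1})|\mu_i|$. Hence $|\mu_i|\le3k$ and $|X_i|\le2^{1-i}k$. The process reaches an empty set within $2\ell$ steps, and $\overline X=\bigcup_iX_i$ has at most $3k$ elements. Since $c_i\le\mu_i+3\theta_i$, induction also gives $\mu_i\le4\theta_i$ and $c_i\le7\theta_i$.

Apply Proposition \ref{compress} with terminal set $T\cup X_{i+1}$, weights $\mu_i/(7\theta_i)$ and accuracy $\ell^{-2}(7\theta_i)^{-1/2}$. It yields $\widetilde H_i$ with
\[
\|\diag(\mu_i)^{1/2}(\widetilde H_i-H_i)\|\le\ell^{-2}.
\]
Its cost is $\tO(|X_i|\theta_i)=\tO(k)$. The later sets thus need a higher accuracy, and their smaller size pays for it exactly.

Let $y=Hg$, $y_i=y|_{X_i}$ and $\Upsilon^2=\|g\|^2+\|H_{\overline X}g\|^2$. Since $Ly=0$ off $T$, we have $y_i=H_i(g,y_{i+1})$. Starting from the empty set, define $\widetilde y_i=\widetilde H_i(g,\widetilde y_{i+1})$, and put $r_i=\|\diag(\mu_i)^{1/2}(\widetilde y_i-y_i)\|$. Then
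\[
\widetilde y_i-y_i=H_i(0,\widetilde y_{i+1}-y_{i+1})+(\widetilde H_i-H_i)(g,\widetilde y_{i+1}).
\]
For the first term use Jensen's inequality and $c_i\le\mu_{i+1}$ on $X_{i+1}$. For the second use $\mu_{i+1}\ge1$ on $X_{i+1}$. This gives
\[
r_i\le r_{i+1}+\ell^{-2}(r_{i+1}+\Upsilon),
\]
and hence $r_i\le((1+\ell^{-2})^{2\ell}-1)\Upsilon\le3\Upsilon/\ell$.

Define $(Fg)(v)=\widetilde y_i(v)$, where $i$ is the first index with $v\in X_i$. Then $\|Fg-H_{\overline X}g\|\le3\sqrt{2/\ell}\,\Upsilon\le\Upsilon/4$. The triangle inequality now gives the key approximation result.

\begin{proposition}\label{rows}
Let $X$ be a set of $k\ge1$ nonterminals in an admissible network of degree at most $3$. In $\tO(|V|)$ operations one can find a set of nonterminals $\overline X\supset X$ with $|\overline X|\le3k$, and a matrix $F$ of cost $\tO(k)$ with $\tO(k)$ nonzero columns, such that for every diagonal $E\succeq I$,
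\[
E+F^\top F\approx_2E+H_{\overline X}^\top H_{\overline X}.
\]
\end{proposition}

\subsubsection{The multilevel recursion}\label{sec:rec}

Fix a diagonal $E\succeq I$. Form $X'$ by keeping each vertex of a set $X$ independently with probability $p=\ell^{-4}$. The matrix $A=\ell^2E+pH_X^\top H_X$ is the mean of $\ell^2E+H_{X'}^\top H_{X'}$. Every row $h_v^\top$ of $H$ is a probability vector, so $h_vh_v^\top\preceq I\preceq\ell^{-2}A$. After multiplication by $A^{-1/2}$ on both sides, (F5) applies with $r=\sigma^2=\ell^{-2}$ and $t=1/2$. It gives $\ell^2E+H_{X'}^\top H_{X'}\succeq A/2$, and therefore
\begin{equation}\label{sample}
E+H_X^\top H_X\preceq2\ell^6\bigl(E+H_{X'}^\top H_{X'}\bigr).
\end{equation}
With at most $\ell^2$ attempts, we also have $|X'|\le2p|X|$.

Start from $X^{(0)}=V\setminus T$. Obtain $\overline X^{(j)}$ and $F_j$ from $X^{(j)}$ by Proposition \ref{rows}, and let $X^{(j+1)}$ be such a sample of $\overline X^{(j)}$. The sizes $k_j=|X^{(j)}|$ satisfy $k_{j+1}\le6\ell^{-4}k_j$, so $k_{j_*}=0$ for some $j_*\le\ell$. Define
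\[
\cG_j=E+\sum_{j\le i<j_*}F_i^\top F_i .
\]
Summing over all later levels makes this sequence monotone, although the sets need not be nested. By Proposition \ref{rows} and \eqref{sample},
\[
F_j^\top F_j\preceq4\ell^6\bigl(E+H_{X^{(j+1)}}^\top H_{X^{(j+1)}}\bigr)\preceq8\ell^6\cG_{j+1}.
\]
The terminal rows of $H$ contribute only $I\preceq E$. Consequently
\begin{equation}\label{chain}
\cG_{j+1}\preceq\cG_j\preceq9\ell^6\cG_{j+1},\qquad \cG_0\approx_{2\ell}E+H^\top H,\qquad \cG_{j_*}=E .
\end{equation}

Let $T^{(j)}$ be the set of columns used by some $F_i$ with $i\ge j$. It has $\tO(k_j)$ elements. The matrix $\cG_j$ is the direct sum of a block on $T^{(j)}$, of cost $\tO(k_j)$, and a diagonal matrix.

Suppose that the inverse of the block of $\cG_{j+1}$ has been approximated within a factor $2$ at cost $t_{j+1}$. Extend this approximation by $E^{-1}$ to $T^{(j)}$ and apply (F2). We obtain the same kind of approximation at level $j$, with
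\begin{equation}\label{rec}
t_j\le C\ell^3\bigl(t_{j+1}+\tO(k_j)\bigr),\qquad t_{j_*}=0 .
\end{equation}
Since $C\ell^3\cdot6\ell^{-4}\le1/2$, it follows that $t_j=\tO(k_j)$. One more use of (F2) gives the next statement.

\begin{proposition}\label{net}
For an admissible network of degree at most $3$ and a diagonal $E\succeq I$, a symmetric matrix $Z'\approx_2(E+H^\top H)^{-1}$ of cost $\tO(|V|)$ can be built in $\tO(|V|)$ operations.
\end{proposition}

We can now complete Section 3.1. By \eqref{deg} and Propositions \ref{split} and \ref{net}, the matrix $E+Q^\top DQ$ has a preconditioner of cost $\tO(m)$ with bounded condition number. By (F2), its inverse can be applied with relative accuracy $e^{-\ell^3}$ at cost $\tO(m)$. The matrix $S_1$ and all factors in \eqref{wood} have norm $e^{O(\ell)}$. Hence \eqref{wood} yields a symmetric approximation of $S_1^{-1}$ within a factor $2$.

Undoing (a)--(d) gives a preconditioner for the original $S_0$ with condition number $O(\chi)$. Since $S_0$ has cost $O(m)$, a last use of (F2) completes the proof of our main result.

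\begin{theorem}\label{main}
Let $K\ne0$ be SDD, let $D$ be positive diagonal and let $W$ be nonnegative diagonal. Let $m$ and $\chi$ be as in \eqref{par}, let $U\ge2$ satisfying \eqref{U} be given, and put $\ell=\lceil C\log(m\chi U)\rceil$. In $\tO(m)$ operations, a randomized algorithm builds with high probability a symmetric matrix
\[
Z\approx_2\bigl(KD^{-1}K+W\bigr)^{-1}
\]
of cost $\tO(m\sqrt\chi)$. If $K$ is nonsingular, $U$ may be any bound for $\max(2,\operatorname{cond}K)$, and the operation counts do not depend on $W$.
\end{theorem}

For nonsingular $K$, the theorem also covers all principal submatrices of $A=KD^{-1}K$, that is, biharmonic problems clamped on an arbitrary set of vertices. Take $W=0$ on the free set $Y$ and $W_{ii}\ge\|A\|$ elsewhere. The Schur complement of $A+W$ onto $Y$ then lies between $A_{YY}/2$ and $A_{YY}$, so $Z_{YY}\approx_4A_{YY}^{-1}$.

\section{Complexity results}

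We apply the construction to two control problems under the assumptions of Section 2.1, and then examine the hypotheses of Theorem \ref{main}.

\subsection{Neumann boundary control}

Shape regularity and quasi-uniformity give $m=O(n)$ and $\chi=O(1)$. By \eqref{cond}, we may take $\ell=O(\log(2na_1/a_0))$ in Theorem \ref{main}.

With the choice \eqref{choice}, the matrix $\mathcal A\mathcal P^{-1}$ is block lower triangular. Its diagonal blocks are $I$ and $(MK^{-1})SZ(MK^{-1})^{-1}$. By \eqref{lump}, the eigenvalues of $SZ$ lie in $[1/(2d+2),\,2d+4]$.

As noted in \cite{wang}, eigenvalues alone do not bound the convergence of GMRES. For an operation count we therefore use MINRES on \eqref{kkt}. With the ideal preconditioner $\mathcal D=\diag(M,\beta M_\Gamma,S)$, the eigenvalues are $1$ and $(1\pm\sqrt5)/2$ \cite{mgw}. Let $D_\Gamma$ be the lumped form of $M_\Gamma$. Then $\diag(D,\beta D_\Gamma,Z^{-1})\approx_{2d+4}\mathcal D$. With this preconditioner, the moduli of the eigenvalues lie between positive constants that depend only on $d$. Each step needs only sparse products and one application of $Z$. This proves the following.

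\begin{theorem}\label{neumann}
Discretize \eqref{obj}--\eqref{pde} by linear elements on a shape regular, quasi-uniform, nonobtuse mesh as in Section 2.1. The matrix $Z$ is built in $n\log^{O(1)}(2na_1/a_0)$ operations, and with high probability the following hold.
\begin{enumerate}
\item With \eqref{choice}, all eigenvalues of $\mathcal P^{-1}\mathcal A$ lie in $[1/(2d+2),\,2d+4]$.
\item For $0<\varepsilon\le1/2$, preconditioned MINRES solves \eqref{kkt} with relative error $\varepsilon$ in the $\mathcal D$-norm in $O(\log(1/\varepsilon))$ steps and
\[
n\log^{O(1)}(2na_1/a_0)\,\log(1/\varepsilon)
\]
operations.
\end{enumerate}
The constants depend only on $d$ and on the shape regularity and quasi-uniformity of the mesh.
\end{theorem}

\subsection{Dirichlet boundary control with constraints}

Now let the control $g$ consist of the boundary values of the state. Let $\mathbf y(g)$ be its discrete $a$-harmonic extension, and let $M$ and $\mathbf b$ be assembled on all $n$ mesh nodes. Consider
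\begin{equation}\label{dir}
\min_g\ \tfrac12\mathbf y(g)^\top M\mathbf y(g)-\mathbf b^\top\mathbf y(g)+\omega(g),\qquad \omega(g)=\sum_u\omega_u(g(u)).
\end{equation}
Each $\omega_u$ is proper, closed and convex. We assume that $\omega_u$ plus a strictly convex scalar quadratic can be minimized in $O(1)$ operations. This allows bounds, lumped $L_1$ and $L_2$ costs, and the condition $g=0$ on $\Gamma^c$.

For a positive definite $A$, let $g^*$ minimize $\frac12g^\top Ag-b^\top g+\omega(g)$. Put $\delta=\ell^{-4}$. A \emph{solver for $A$} takes any such $\omega$, any $b$ and any $g_0$, and returns $g$ with $\omega(g)<\infty$ and $\|g-g^*\|_A\le\delta\|g_0-g^*\|_A$. For diagonal $A$, the problem is solved exactly in linear time.

Suppose that $A'\preceq A\preceq\kappa A'$ with $\kappa=9\ell^6$, and that we have a solver and a constant-factor preconditioner for $A'$. We obtain a solver for $A$ by Peaceman--Rachford splitting \cite{lm,gb}. Put $A_0=\sqrt\kappa A'$, measure distances in the $A_0$-norm, and define
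\[
P(z)=\arg\min_g\bigl\{\omega(g)+\tfrac12\|g-z\|_{A_0}^2\bigr\},\qquad P_0(z)=(A+A_0)^{-1}(A_0z+b).
\]
The maps $P$, $P_0$ and $2P-I$ are nonexpansive. The spectrum of $A_0^{-1}A$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$, so $2P_0-I$ has Lipschitz constant at most $1-\kappa^{-1/2}$. The point $z^*=g^*-A_0^{-1}(Ag^*-b)$ satisfies $P(z^*)=g^*=P_0(2g^*-z^*)$.

Start from $z_0=g_0-A_0^{-1}(Ag_0-b)$, and iterate
\[
g_{t+1}\simeq P(z_t),\qquad x_{t+1}\simeq P_0(2g_{t+1}-z_t),\qquad z_{t+1}=z_t+2(x_{t+1}-g_{t+1}).
\]
Only $A_0z_t$ is stored, so $A_0^{-1}$ is never needed. The first evaluation calls the solver for $A'$ from the starting point $g_t$. The second reduces the error of the starting point $g_{t+1}$ by the factor $\delta$, which takes $\tO(1)$ steps of (F2).

Let $e_t$ and $e_t'$ be the distances from $z_t$ to $z^*$ and from $g_t$ to $g^*$. The two evaluation errors are at most $\delta(e_t+e_t')$ and $3\delta(e_t+e_t')$. Therefore
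\[
e_{t+1}\le(1-\kappa^{-1/2})e_t+8\delta(e_t+e_t'),\qquad e_{t+1}'\le e_t+\delta(e_t+e_t').
\]
So $\max\{e_t,e_t'/4\}$ contracts by the factor $1-\ell^{-3}/4$ at each step. Also $e_0\le\sqrt\kappa\,e_0'$. Hence $O(\ell^3\log\ell)$ steps give a solver for $A$.

Apply this along the chain \eqref{chain}, working at level $j$ on the block $T^{(j)}$. In the call to level $j+1$, the coordinates outside $T^{(j+1)}$ decouple, because $\omega$ is separable. The cost satisfies \eqref{rec} with $\ell^3\log\ell$ in place of $\ell^3$. Thus $\cG_0$ has a solver that takes $\tO(|V|)$ operations.

For \eqref{dir}, take $\ell=\lceil C\log(2na_1/(a_0\varepsilon))\rceil$ and $E=I$. Use the network of mesh edges, with the boundary nodes as terminals. Its conductances are the negated off-diagonal entries of the stiffness matrix on all nodes, scaled to have maximum $1$ and then increased by $e^{-\ell/8}$. By \eqref{cond} and the resolvent identity, its computed hitting matrix $\widetilde H$ differs from the map $g\mapsto\mathbf y(g)$ by at most $(2na_1/a_0)^{O(1)}e^{-\ell/8}$.

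Put $\widetilde A=\widetilde H^\top M\widetilde H$ and $\widetilde b=\widetilde H^\top\mathbf b$, and let $A$, $b$ be the exact counterparts. By monotonicity of $\partial\omega$, the two minimizers differ in the $\widetilde A$-norm by at most
\[
\|(A-\widetilde A)g^*+\widetilde b-b\|_{\widetilde A^{-1}}\le\tfrac\varepsilon4\bigl(\|\mathbf y(g^*)\|_M+\|\mathbf b\|_{M^{-1}}\bigr).
\]
Finally, $M\approx_{O(1)}h^d\Delta$ and $H^\top\Delta H\succeq I$. By Proposition \ref{split} and \eqref{chain}, $\widetilde A\approx_{O(\ell)}h^d\cG_0$, where $\cG_0$ is built on the split network. One more splitting step gives a solver for $\widetilde A$. We call it $\ell$ times, starting from $g_0=0$, and obtain the following.

\begin{theorem}\label{dirichlet}
Let the mesh be as in Section 2.1, let the $\omega_u$ be as above, and let $0<\varepsilon\le1/2$. Let $g^*$ solve \eqref{dir}. In $n\log^{O(1)}(2na_1/(a_0\varepsilon))$ operations, a randomized algorithm returns with high probability a control $g$ with $\omega(g)<\infty$ and
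\[
\|\mathbf y(g)-\mathbf y(g^*)\|_M\le\varepsilon\bigl(\|\mathbf y(g^*)\|_M+\|\mathbf b\|_{M^{-1}}\bigr).
\]
\end{theorem}

\subsection{The role of the hypotheses}

Let $A$ be any nonsingular sparse matrix, scaled so that its absolute row and column sums are at most $1/2$. Let $0<\delta\le\sigma_{\min}(A)$, and put
\[
K=\begin{pmatrix}I&A\\A^\top&I\end{pmatrix},\quad \Sigma=\diag(I,\delta I),\quad D=\Sigma^{-2},\quad W=\diag(I,0).
\]
Then $K$ is SDD with $\operatorname{cond}K\le3$, and
\[
p^\top S_0p=\|p_1+Ap_2\|^2+\delta^2\|A^\top p_1+p_2\|^2+\|p_1\|^2 .
\]
Hence $S_0\approx_5\diag(I,A^\top A)$. Replacing $\sqrt\chi$ in Theorem \ref{main} by a power of $\log\chi$ would therefore solve all sparse systems of polynomial condition number in nearly linear time.

Moreover, $\Sigma S_0\Sigma=(\Sigma K\Sigma)^2+W$, and $\Sigma K\Sigma\approx_2\Sigma^2$ is spectrally equivalent to a diagonal matrix. Suppose that the theorem held for all matrices that are merely spectrally equivalent to SDD matrices. The same conclusion would then follow for all such systems with boundedly many nonzeros in each row and column. In this sense, Theorem \ref{main} is not a consequence of having an optimal solver for the state equation.

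\section{Conclusion}

In this paper, a randomized preconditioner of nearly linear cost has been constructed for $KD^{-1}K+W$, with $K$ SDD, $D$ comparable to the row counts of $K$, and $W$ any nonnegative diagonal matrix. The main step compresses any $k$ rows of a hitting matrix, together with at most $2k$ further rows, to an operator of cost $\tO(k)$. On shape regular, quasi-uniform, nonobtuse meshes, Neumann boundary control and constrained Dirichlet boundary control thus cost no more than the state equation, up to logarithmic factors in the size, the contrast and the accuracy. This holds for every polytopal domain, control boundary and regularization parameter. Strongly graded meshes, discretizations without diagonal dominance, and the reduction of the logarithmic factors to a practical size are not treated here.

\end{document}
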